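# A Sharp Off-Policy Stability Threshold for Mirror Descent Actor Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror Descent Actor Critic (MDAC) adds the actor's log-density to the critic's target. Unless this bonus is bounded, the bonus and the tuned temperature are observed to explode, although the underlying tabular scheme converges. We ask whether this can happen when the actor and the critic both represent every Bellman backup, so that Soft Actor-Critic is exact. It can, even with one state and no bootstrapping. We show that MDAC is then soft value iteration with an additional reward, which the actor and the critic pass to each other through projections in two different geometries. We determine the exact worst-case gain of this loop and obtain a sharp stability threshold on the mismatch between the policy and the replay buffer. At the default hyperparameters of MDAC, the critical mismatch is about 4%. In a solvable problem with a Gaussian actor, we prove that the temperature explodes, and that bounding the bonus restores convergence to the optimal policy.

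## 1 INTRODUCTION

Off-policy actor-critic methods such as Soft Actor-Critic (SAC; Haarnoja et al., 2018) are standard tools for continuous control. Adding Kullback-Leibler (KL) regularization to them is attractive, because it averages the errors of value iteration (Vieillard et al., 2020a). With discrete actions, it suffices to add the log-policy to the reward with a weight $\beta<1$ (Vieillard et al., 2020b).

Iwaki (2025) added the same bonus to SAC and called the result Mirror Descent Actor Critic (MDAC). In the experiments, the bonus and the temperature explode unless the bonus is passed through a bounding function. The accompanying theory identifies the actor's log-density with the critic's soft advantage and, as that paper notes, does not capture the explosion. In the algorithm, however, these are different objects. The actor is fitted to the critic on the actor's own actions, while the critic is fitted to the actor's log-density on replayed actions.

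In this study, we ask whether this round trip is harmless when both function classes are rich enough for SAC to be exact. The answer depends on a condition number $\kappa$ between the policy and the replay distribution. The optimal solution is always locally stable if $\kappa$ is below

$$
\kappa_\beta=\left(\frac{1+\sqrt{1-\beta}}{1-\sqrt{1-\beta}}\right)^2,\tag{1}
$$

and can be unstable for every larger $\kappa$. MDAC uses $\beta=1-(1-\gamma)^2$ with discount factor $\gamma=0.99$, which gives $\kappa_\beta\approx1.04$.

**Related Works.** Analyses of mirror descent methods usually bound the loss in terms of given approximation errors (Geist et al., 2019; Vieillard et al., 2020a; Alfano et al., 2023). Zorba and Valko (2026) treat a mirror-descent SAC with a squashed Gaussian actor, assuming a bounded and uniformly accurate critic. Such bounds do not say whether the errors that the algorithm itself generates stay bounded. The minimax results of Kozuno et al. (2022) and Kitamura et al. (2023) use an exact greedy step.

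The closest work is by Vieillard et al. (2022). They point out that a parametric actor makes the greedy step inexact, and avoid this by building the critic from the log-policy. This is one of the nested cases that we show to be always stable. Matching the two classes goes back to compatible function approximation (Sutton et al., 2000), and their incompatibility appears as a bias term in Li et al. (2026). Here it causes no bias, but changes the stability of the solution.

Our instability differs from the divergence of off-policy temporal-difference learning (Baird, 1995; Tsitsiklis and Van Roy, 1997), which needs bootstrapping. It also differs from the exploding gradients of Rudner et al. (2021), which come from a fixed reference policy with small variance.

**Contributions.** (1) We prove that the temperature of MDAC explodes in a solvable Gaussian problem, and that bounding the bonus repairs it. (2) We reduce MDAC exactly to soft value iteration with an additional reward. (3) We derive a sharp stability criterion in terms of the replay mismatch and the angle between the two function classes. (4) We show that the threshold (1) also governs simultaneous gradient updates without bootstrapping, for all learning rates.

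## 2 PRELIMINARY

**Regularized MDP.** Consider a Markov decision process $(\mathcal S,\mathcal A,P,R,\gamma)$ with $\gamma\in[0,1)$. Both spaces are finite except in Section 3. We regard functions of the state as functions on $\mathcal S\times\mathcal A$, write $\langle\pi,h\rangle(s)=\mathbb E_{a\sim\pi(\cdot|s)}h(s,a)$, and let $\mathcal H(\pi)=-\langle\pi,\log\pi\rangle$.

For a temperature $\alpha>0$ and a weight $\beta\in[0,1)$, put $\tau=(1-\beta)\alpha$ and $\mathbb L^\tau Q=\tau\log\sum_a e^{Q(\cdot,a)/\tau}$. The regularized solution is

$$
V^*=\mathbb L^\tau(R+\gamma PV^*),\qquad \tau\log\pi^*=R+\gamma PV^*-V^*,\qquad \Psi^*=V^*+\alpha\log\pi^*.
$$

**MDAC with Function Approximation.** Let $\mathcal U$ and $\mathcal F$ be linear spaces of functions on $\mathcal S\times\mathcal A$, each strictly containing $\mathbb R^{\mathcal S}$. The actor ranges over policies with $\log\pi\in\mathcal U$, and the critic over $\mathcal F$. The replay distribution is $\nu(s)\mu(a|s)$, with full support. We use two orthogonal projections:

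- $\mathsf C$ projects onto $\mathcal F$ in $L^2(\nu\mu)$.
- $\mathsf A_\pi$ projects onto $\mathcal U$ in $L^2(\nu\pi)$.

Minimizing the two population losses of MDAC in turn, from $\Psi_0\in\mathcal F$, gives

$$
\begin{aligned}
\pi_{k+1}&\in\operatorname*{argmin}_{\log\pi\in\mathcal U}\ \mathbb E_\nu\langle\pi,\alpha_k\log\pi-\Psi_k\rangle,\\
\Psi_{k+1}&=\mathsf C\big[R+\beta f(\alpha_k\log\pi_{k+1})+\gamma P\langle\pi_{k+1},\Psi_k-g(\alpha_k\log\pi_{k+1})\rangle\big].
\end{aligned}\tag{2}
$$

Here $f$ and $g$ are the bounding functions. The unbounded algorithm has $f=g=\mathrm{Id}$, and SAC is its case $\beta=0$. We call any sequence satisfying (2) a *run*.

The temperature is either fixed or tuned to a target entropy $\bar{\mathcal H}$. *Exact tuning* chooses $\alpha_k$ so that $\mathbb E_\nu\mathcal H(\pi_{k+1})=\bar{\mathcal H}$. *Gradient tuning* is the population form of the update in Iwaki (2025):

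$$
\alpha_{k+1}=\alpha_k+\rho\big(\bar{\mathcal H}-\mathbb E_\nu\mathcal H(\pi_{k+1})\big).
$$

**Assumption 1.** $R+\gamma PV\in\mathcal U\cap\mathcal F$ for every $V\in\mathbb R^{\mathcal S}$.

This holds in a linear MDP whose features belong to both classes. Each class may have further features of its own. The assumption implies that $\Psi^*$ and $\log\pi^*$ lie in $\mathcal U\cap\mathcal F$.

## 3 TEMPERATURE EXPLOSION WITH A GAUSSIAN ACTOR

In this section, we exhibit the explosion and its repair in a problem where (2) has a closed form. All proofs are in Appendix A.

There is one state, $\mathcal A=\mathbb R^2$ and $R(a)=-\|a\|^2/2$. The actor is $\mathcal N(0,\operatorname{diag}(\sigma_1^2,\sigma_2^2))$, and the replay distribution is $\mu=\mathcal N(0,\sigma_\mu^2I)$. The critic has the reward as a feature, together with one unnecessary feature made of ReLU units:

$$
\Psi_k=\text{const}+x_kR+y_k\phi,\qquad \phi(a)=|a_2|-|a_1|.
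$$

Assumption 1 holds with $\mathcal U=\operatorname{span}\{1,a_1^2,a_2^2\}$. The bootstrap term is constant, so $\gamma$ and $g$ do not affect the policies.

The target entropy is that of $\pi^\circ=\mathcal N(0,\bar\sigma^2I)$, which has the largest expected reward among all densities with this entropy. With exact tuning, SAC finds $\pi^\circ$ after one critic update. We assume $x_0\ge1$ and, for gradient tuning, $0<\rho\le\bar\sigma^2\le\alpha_0$. Let $m=0.7978\ldots$ be the mean absolute value of a standard normal variable, and put

$$
\lambda=\frac{m^2}{2(1-m^2)}\,\frac{\sigma_\mu}{\bar\sigma}\approx0.876\,\frac{\sigma_\mu}{\bar\sigma}.
$$

**Theorem 1.** *Let $f=\mathrm{Id}$.*

*(a) If $\lambda\le1$, exact tuning gives $\pi_k\to\pi^\circ$ and $\alpha_k\to\bar\sigma^2/(1-\beta)$.*

*(b) If $\beta\lambda>1$ and $y_0\ne0$, exact tuning gives $\alpha_k\ge K(\beta\lambda)^k$ for some $K>0$. The policies converge to a nondegenerate Gaussian whose expected cost $-\mathbb ER$ is $\lambda(\lambda+\sqrt{\lambda^2+8})/4$ times that of $\pi^\circ$.*

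*(c) If $\beta\lambda>1$ and $y_0\ne0$, gradient tuning gives $\alpha_k\to\infty$ and $\mathcal H(\pi_k)\to-\infty$.*

For $\beta=0.9999$, the explosion thus occurs once replayed actions are 15% more spread out than those of the target policy. Part (c) has the two symptoms reported by Iwaki (2025): the log-density stays too high, and the temperature keeps rising. Part (b) shows that the explosion does not require a vanishing standard deviation.

We now bound the bonus. Let $\eta_k=\frac12\log(\sigma_2/\sigma_1)$ measure the anisotropy of $\pi_{k+1}$.

**Theorem 2.** *Let $f$ be non-decreasing with $|f|\le c$. Under either tuning rule, $x_k$, $y_k$ and $\alpha_k$ are bounded. If $c\le\bar\sigma\sigma_\mu$, then $|\eta_k|\le0.7^k|\eta_0|$, so exact tuning gives $\pi_k\to\pi^\circ$ for every $\beta$ and $\lambda$.*

One may hope that a buffer filled by the actor itself removes the problem. The next example shows that the lag of such a buffer can sustain it. Take one state, $\mathcal A=\mathbb R$, $R=-|a|$, $\mathcal F=\operatorname{span}\{1,|a|\}$, $\Psi_0=R$ and a Gaussian actor. Here only the critic represents the reward, and SAC keeps $\Psi_k=R+\text{const}$.

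Fit $\Psi_k$ on the uniform mixture of $\pi_k,\dots,\pi_{k-N+1}$, where $N\ge3$ and $\pi_j=\mathcal N(0,\sigma_0^2)$ for $j\le0$. In this example, $\sigma_j$ denotes the standard deviation of $\pi_j$.

**Proposition 3.** *Let $f=\mathrm{Id}$ and $\beta>0$. Suppose that $\alpha_{k+1}\le D\alpha_k$ for all $k$, with $D\ge1$. If $\sigma_1\le\beta^2\sigma_0/(4eD^2N)$, then $\mathcal H(\pi_k)\le\mathcal H(\pi_{k-1})-F_k$ for all $k\ge1$, where $F_k$ is the $k$-th Fibonacci number.*

## 4 ANALYSIS

In this section, we identify the mechanism for finite MDPs under Assumption 1. Section 4.1 reduces MDAC to soft value iteration, and Section 4.2 derives the threshold. Section 4.3 treats gradient updates. We take $f=g=\mathrm{Id}$ until Section 4.4.

### 4.1 Phantom Reward

**Proposition 4.** *Consider a run with any positive temperatures, and put $\tau_k=(1-\beta)\alpha_k$. There are $V_k\in\mathbb R^{\mathcal S}$ and $\xi_k\in\mathcal U$ such that*

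$$
\tau_k\log\pi_{k+1}=R+\xi_{k+1}+\gamma PV_k-V_{k+1}\quad(k\ge0),\tag{3}
$$

$$
\xi_{k+1}=\beta\,\mathsf A_{\pi_{k+1}}\mathsf C\,\xi_k\quad(k\ge1).\tag{4}
$$

Since $\pi_{k+1}$ is normalized, (3) gives $V_{k+1}=\mathbb L^{\tau_k}(R+\xi_{k+1}+\gamma PV_k)$. MDAC is therefore exact soft value iteration with an additional *phantom reward* $\xi_k$, which originates in the initialization.

SAC erases the phantom reward in one step. MDAC multiplies it by $\beta$ and projects it twice. Each projection is non-expansive in its own norm, but the two norms differ off-policy.

### 4.2 Sharp Convergence Threshold

For a policy $\pi$ with full support, let $(h,h')_\pi=\mathbb E_\nu\operatorname{Cov}_{a\sim\pi}(h,h')$. This is an inner product on functions modulo $\mathbb R^{\mathcal S}$, with norm $\|\cdot\|_\pi$. Define the *mismatch*

$$
\kappa(\pi)=\frac{\max_h\|h\|_\pi^2/\|h\|_\mu^2}{\min_h\|h\|_\pi^2/\|h\|_\mu^2},
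$$

where $h$ ranges over $(\mathcal U+\mathcal F)\setminus\mathbb R^{\mathcal S}$. Since a variance is a minimal mean squared deviation, $\kappa(\pi)\le\max(\pi/\mu)/\min(\pi/\mu)$.

Next, measure angles by $(\cdot,\cdot)_\mu$. Let $\theta_1$ be the largest angle between an element of $\mathcal U$ and the space $\mathcal F$, and define $\theta_2$ with the roles exchanged. The *angle between the classes* is $\theta=\min\{\theta_1,\theta_2\}\in[0,90^\circ]$. It vanishes exactly when one class contains the other. Finally, put

$$
b_\kappa=\frac{\kappa-1}{2\sqrt\kappa},\qquad \Lambda(\theta,\kappa)=\max_{0\le t\le\theta}\ \cos t\,(\cos t+b_\kappa\sin t).
$$

**Lemma 5.** *For all $u\in\mathcal U$, we have $\|\mathsf A_\pi\mathsf Cu\|_\mu\le\Lambda(\theta,\kappa(\pi))\,\|u\|_\mu$.*

The next two theorems show that $\beta\Lambda=1$ is the boundary of guaranteed stability. The temperature is fixed in both.

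**Theorem 6.** *(a) If a run satisfies $r_0:=\limsup_k\beta\Lambda(\theta,\kappa(\pi_k))<1$, then for every $r>\max\{\gamma,r_0\}$,*

$$
\|\Psi_k-\Psi^*\|_\infty+\|\log\pi_k-\log\pi^*\|_\infty=O(r^k).
$$

*(b) If $\beta\Lambda(\theta,\kappa(\pi^*))<1$, the hypothesis of (a) holds for every run started sufficiently close to $\Psi^*$.*

**Theorem 7.** *Let $\beta\Lambda(\theta,\kappa)>1$. For every $\alpha$ and $\gamma$, there is a problem with one state and four actions that satisfies Assumption 1, has angle at most $\theta$ and has $\kappa(\pi^*)=\kappa$, in which no run started outside a certain hyperplane of $\mathcal F$ satisfies $\pi_k\to\pi^*$.*

Since $\Lambda(0,\kappa)=1$, nested classes give convergence from every initialization and for every replay distribution. In particular, a tabular actor or a tabular critic suffices. The instability needs both approximations together with off-policy data.

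Being nearly nested offers little protection, because $\Lambda=1+b_\kappa\theta+O(\theta^2)$, with $\theta$ in radians. For $\beta=0.9999$ and $\kappa=4$, Theorem 7 already applies at $\theta=2\cdot10^{-4}$.

Without a restriction on the angle, the maximum in $\Lambda$ is attained at $t=\frac12\arctan b_\kappa$ and equals

$$
\frac{1+\sqrt{1+b_\kappa^2}}2=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.
$$

This is less than $1/\beta$ exactly when $\kappa<\kappa_\beta$, which gives (1).

### 4.3 Simultaneous Gradient Updates

Implementations take small gradient steps on both losses. To isolate the actor-critic loop, let $\gamma=0$; a frozen bootstrap term can be absorbed into $R$.

Let $\varphi$ and $\chi$ be bases of $\mathcal F$ and $\mathcal U$ modulo $\mathbb R^{\mathcal S}$. Write $\Psi=\psi^\top\varphi$ and $\log\pi=\omega^\top\chi$ up to functions of the state, with the critic's state baseline fitted exactly. For symmetric positive definite learning-rate matrices $M_1$ and $M_2$, the gradient flow is

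$$
\dot\psi=-M_1(\varphi,\ \Psi-R-\beta\alpha\log\pi)_\mu,\qquad \dot\omega=-M_2(\chi,\ \alpha\log\pi-\Psi)_\pi.\tag{5}
$$

**Theorem 8.** *Let $\beta\in(0,1)$. If $\kappa(\pi^*)<\kappa_\beta$, then $(\Psi^*,\pi^*)$ is a locally exponentially stable equilibrium of (5) for all $M_1,M_2$. For every $\kappa>\kappa_\beta$, there is a problem with $\kappa(\pi^*)=\kappa$ in which it is unstable for all $M_1,M_2$.*

Hence, separating the time scales of the actor and the critic does not move the threshold.

### 4.4 Range and Slope of the Bounding Function

**Corollary 9.** *(a) If $f$ and $g$ are bounded, then $\Psi_k$ is bounded along every run with positive temperatures. If $\bar{\mathcal H}<\log|\mathcal A|$, the temperature is also bounded under either tuning rule.*

*(b) Let $\alpha$ be fixed, $g=\mathrm{Id}$ and $f(z)=\operatorname{clip}(Lz,-c,c)$ with $0<L\le1$. Define $\pi^*$ and $\Psi^*$ with $\beta L$ in place of $\beta$. If $c>L\alpha\|\log\pi^*\|_\infty$, then Theorems 6(b) and 7 hold with $\beta L$ in place of $\beta$.*

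A finite range always prevents the explosion, and a small range can restore convergence, as in Theorem 2. If the clip is inactive at the solution, however, only the slope affects stability. At $\beta=0.9999$, lowering the slope from $1$ to $1/10$ raises the critical mismatch from about $1.04$ to about $1440$, at the price of weaker KL regularization.

This is consistent with two observations of Iwaki (2025). Bounding $g$ alone does not help. Also, $\operatorname{clip}(z,-1,1)$ saturates frequently, whereas $\operatorname{clip}(z/10,-1,1)$ rarely saturates and performs better.

## 5 CONCLUDING REMARKS

We showed that the log-density bonus closes a feedback loop between the actor and the critic, and we computed its exact worst-case gain. The loop can destabilize MDAC where SAC is exact, and it can make the tuned temperature explode. Nesting the two function classes removes the instability, and bounding the bonus controls it through the range and the slope of the bounding function.

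**Limitations.** First, we study population losses with linear classes. We report no experiments and do not prove that this mechanism dominates with neural networks. Second, the replay distribution is fixed except in Proposition 3. Third, the threshold is a worst case over problems, and equality is not treated. Finally, for non-nested classes, Theorem 6 is either local or conditional on the mismatch along the run.

## A PROOFS

### A.1 Proof of Theorem 1

**Actor step.** This part holds for every $f$. Given $x_k>0$, the actor maximizes the strictly concave function

$$
-\tfrac{x_k}2(\sigma_1^2+\sigma_2^2)+my_k(\sigma_2-\sigma_1)+\alpha_k\log(\sigma_1\sigma_2).
$$

Stationarity says that $\sigma_1$ and $-\sigma_2$ are the two roots of $x_kz^2+my_kz-\alpha_k$. Write $(\sigma_1,\sigma_2)=(\varsigma_ke^{-\eta_k},\varsigma_ke^{\eta_k})$. The product and the sum of the roots give

$$
\varsigma_k^2=\frac{\alpha_k}{x_k},\qquad \sinh\eta_k=\frac{my_k}{2\varsigma_kx_k}=\frac{my_k}{2\sqrt{\alpha_kx_k}}.\tag{6}
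$$

Thus exact tuning is $\alpha_k=\bar\sigma^2x_k$, and gradient tuning is $\alpha_{k+1}=\alpha_k+2\rho\log(\bar\sigma/\varsigma_k)$.

Both rules keep $\alpha_k\ge\bar\sigma^2$ as long as $x_k\ge1$. For gradient tuning, this follows inductively from

$$
\alpha_{k+1}\ge\alpha_k-\rho\log(\alpha_k/\bar\sigma^2)\ge\alpha_k-\rho(\alpha_k/\bar\sigma^2-1)\ge\bar\sigma^2.
$$

**Critic step.** By (6),

$$
\alpha_k\log\pi_{k+1}=\text{const}+x_k\cosh(2\eta_k)R+\tfrac{x_k}2\sinh(2\eta_k)(a_2^2-a_1^2).
$$

Exchanging $a_1$ and $a_2$ preserves $\mu$ and $R$, and changes the signs of $\phi$ and $a_2^2-a_1^2$. Hence $\mathsf C(a_2^2-a_1^2)=d\,\phi$. Using $\mathbb E_\mu|a_1|^3=2m\sigma_\mu^3$, we find

$$
d=\frac{\operatorname{Cov}_\mu(a_1^2,|a_1|)}{\operatorname{Var}_\mu|a_1|}=\frac{m\sigma_\mu}{1-m^2}=\frac{2\lambda\bar\sigma}m.
$$

For $f=\mathrm{Id}$, it follows that

$$
x_{k+1}=1+\beta x_k\cosh2\eta_k,\qquad y_{k+1}=\frac{\beta d}2x_k\sinh2\eta_k=\beta\lambda\frac{\bar\sigma}{\varsigma_k}\cosh(\eta_k)\,y_k.\tag{7}
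$$

In particular, $x_k\ge\max\{1,2|y_k|/d\}$ for $k\ge1$.

**Exact tuning.** Here $\varsigma_k=\bar\sigma$. Let $G_l(\eta)=\operatorname{arsinh}(\frac l2\tanh2\eta)$. Equations (6) and (7) give

$$
|\eta_{k+1}|=G_{l_k}(|\eta_k|),\qquad l_k=\lambda(1-1/x_{k+1}).
$$

For $l>0$, the map $G_l$ is increasing, bounded and strictly concave on $[0,\infty)$, with slope $l$ at zero. It also increases with $l$.

If $\lambda\le1$, then $|\eta_{k+1}|\le G_1(|\eta_k|)$, and $G_1(\eta)<\eta$ for $\eta>0$. Thus $\eta_k\to0$, and (7) gives $x_k\to1/(1-\beta)$. This proves (a).

If $\beta\lambda>1$, then $y_k$ keeps its sign and $|y_k|\ge(\beta\lambda)^k|y_0|$. This gives the bound on $\alpha_k=\bar\sigma^2x_k$, and also $l_k\to\lambda$.

For $l>1$, all positive orbits of $G_l$ converge to its unique positive fixed point. That point solves $\cosh2\eta=l\cosh\eta$, so $\cosh\eta=(l+\sqrt{l^2+8})/4$. Comparing with the orbits of $G_{\lambda-\epsilon}$ and $G_\lambda$, and letting $\epsilon\to0$, shows that $|\eta_k|$ converges to the fixed point of $G_\lambda$. The expected cost of $\pi_{k+1}$ is $\bar\sigma^2\cosh2\eta_k$, which proves (b).

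**Gradient tuning.** Summing the updates gives $\prod_{j<k}(\bar\sigma/\varsigma_j)=e^{(\alpha_k-\alpha_0)/(2\rho)}$. By (7),

$$
|y_k|\ge|y_0|(\beta\lambda)^ke^{(\alpha_k-\alpha_0)/(2\rho)}.
$$

Since $\alpha e^{-\alpha/(2\rho)}$ is bounded on $(0,\infty)$, we obtain $\varsigma_k^2\le d\,\alpha_k/(2|y_k|)=O((\beta\lambda)^{-k})$. The entropy therefore tends to $-\infty$, and the increments of $\alpha_k$ tend to $+\infty$. This proves (c). ∎

### A.2 Proof of Theorem 2

At every continuity point of $f$, we have $f(z)=f(-\infty)+\int\mathbf 1\{z>\ell\}\,df(\ell)$, where the measure $df$ has mass at most $2c$. The discontinuities do not matter, since $\log\pi_{k+1}(a)$ has no atoms under $\mu$. Each nonempty set $\{\alpha_k\log\pi_{k+1}>\ell\}$ is an ellipse

$$
E_\eta=\{e^{2\eta}a_1^2+e^{-2\eta}a_2^2<\sigma_\mu^2r_0^2\}
$$

with $\eta=\eta_k$ and some $r_0>0$. Because $R$ and $\phi$ are uncorrelated,

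$$
x_{k+1}=1+\beta\frac{\operatorname{Cov}_\mu(R,f(\alpha_k\log\pi_{k+1}))}{\operatorname{Var}_\mu R},\qquad y_{k+1}=\beta\frac{\mathbb E_\mu[\phi\,f(\alpha_k\log\pi_{k+1})]}{\operatorname{Var}_\mu\phi}.
$$

Write $a=\sigma_\mu r(\cos\vartheta,\sin\vartheta)$. Under $\mu$, the angle is uniform and independent of $r$, which has density $re^{-r^2/2}$.

**Boundedness.** Both $R$ and $\mu(E_\eta\mid r)$ are non-increasing functions of $r$, so $\operatorname{Cov}_\mu(R,\mathbf 1_{E_\eta})\ge0$. Inductively, $x_k\ge1$ and $\alpha_k\ge\bar\sigma^2$. The Cauchy-Schwarz inequality bounds $x_k$ and $|y_k|$, and hence $\alpha_k$ under exact tuning. Under gradient tuning, $\alpha_k$ increases only when $\alpha_k<\bar\sigma^2x_k$, and then by at most $\rho\log x_k$. It is therefore bounded as well.

**Contraction.** Fix $r_0$, and let $r_\eta=r_0(e^{2\eta}\cos^2\vartheta+e^{-2\eta}\sin^2\vartheta)^{-1/2}$. Then

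$$
h(\eta):=\mathbb E_\mu[\phi\mathbf 1_{E_\eta}]=\sigma_\mu\,\mathbb E_\vartheta\Big[(|\sin\vartheta|-|\cos\vartheta|)\int_0^{r_\eta}r^2e^{-r^2/2}\,dr\Big].
$$

We have $h(0)=0$ and $|\partial_\eta r_\eta|\le r_\eta$. Moreover,

$$
\max_r r^3e^{-r^2/2}=(3/e)^{3/2}<1.16,\qquad \mathbb E_\vartheta\big||\sin\vartheta|-|\cos\vartheta|\big|=2m^2(\sqrt2-1)<0.53.
$$

Thus $|h(\eta)|\le0.62\,\sigma_\mu|\eta|$ for every $r_0$. Since $\operatorname{Var}_\mu\phi=2(1-m^2)\sigma_\mu^2>0.72\,\sigma_\mu^2$, integrating against $df$ gives $|y_{k+1}|\le1.73\,c|\eta_k|/\sigma_\mu$. By (6),

$$
|\eta_{k+1}|\le\frac{m|y_{k+1}|}{2\bar\sigma}\le\frac{0.7\,c}{\bar\sigma\sigma_\mu}|\eta_k|.\qquad∎
$$

### A.3 Proof of Proposition 3

Write $\Psi_k=\text{const}-w_k|a|$. If $w_k>0$, the actor has mean zero and $\sigma_{k+1}=\alpha_k/(mw_k)$. With $X=|a|$ drawn from the buffer, the critic step is

$$
w_k=1+\frac{\beta\alpha_{k-1}}{2\sigma_k^2}\,\frac{\operatorname{Cov}(X^2,X)}{\operatorname{Var}X}.
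$$

By Cauchy-Schwarz, $\mathbb EX^3\ge(\mathbb EX^2)^2/\mathbb EX$. For a mixture of centered Gaussians, $\mathbb EX\le m\sqrt{\mathbb EX^2}$. Therefore

$$
\frac{\operatorname{Cov}(X^2,X)}{\operatorname{Var}X}\ge\frac{\mathbb EX^2}{\mathbb EX}\ge\frac{\sqrt{\mathbb EX^2}}m\ge\frac{\sigma_{k-2}}{m\sqrt N}.
$$

So $w_k>0$ throughout. With $q=\beta/(2D\sqrt N)<1$, we obtain $\sigma_k/\sigma_{k+1}\ge q\,\sigma_{k-2}/\sigma_k$ for $k\ge1$.

Thus $z_k=\log(q\sigma_{k-1}/\sigma_k)$ satisfies $z_{k+1}\ge z_k+z_{k-1}$. We have $z_0=\log q$, and the hypothesis gives $z_1\ge1-\log q$. Hence $z_1,z_2\ge1$ and $z_k\ge F_k$. Finally, $\mathcal H(\pi_{k-1})-\mathcal H(\pi_k)=z_k-\log q\ge F_k$. ∎

### A.4 Proof of Proposition 4

**The actor's minimum is attained.** Let a minimizing sequence $\pi^{(n)}$ converge to $\bar\pi$, and suppose that the support $B$ of $\bar\pi$ is not all of $\mathcal S\times\mathcal A$. A linear right inverse of the restriction map from $\mathcal U$ to $B$ gives $u_n\to u$ in $\mathcal U$ with $u_n=\log\pi^{(n)}$ on $B$. For a large $n$, the function $h=\log\pi^{(n)}-u_n\in\mathcal U$ vanishes on $B$ and is negative elsewhere.

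The policy proportional to $e^{u+th}$ agrees with $\bar\pi$ conditionally on $B$. At state $s$, it puts mass $\epsilon_s$ outside $B$, where $\epsilon_s\to0$ as $t\to\infty$. Its loss minus that of $\bar\pi$ is $\sum_s\nu(s)\epsilon_s(\alpha_k\log\epsilon_s+O(1))$. This is eventually negative, a contradiction. Hence $\bar\pi$ has full support and $\log\bar\pi\in\mathcal U$.

**The actor is a projection.** This step is the regression form of reverse-KL fitting (Salimans and Knowles, 2013). Perturbing $\log\pi_{k+1}$ in a direction $u\in\mathcal U$ and renormalizing gives

$$
(u,\ \Psi_k-\alpha_k\log\pi_{k+1})_{\pi_{k+1}}=0.
$$

Put $U_k=\langle\pi_{k+1},\Psi_k-\alpha_k\log\pi_{k+1}\rangle$. Then $\Psi_k-\alpha_k\log\pi_{k+1}-U_k$ is orthogonal to $\mathcal U$ in $L^2(\nu\pi_{k+1})$, so

$$
\alpha_k\log\pi_{k+1}=\mathsf A_{\pi_{k+1}}\Psi_k-U_k.\tag{8}
$$

**Change of variables.** We adapt the moving-average form of the tabular scheme (Vieillard et al., 2020a; Kozuno et al., 2022). Choose any $V_0$ and define

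$$
V_{k+1}=\beta V_k+(1-\beta)U_k,\qquad B_k=R+\gamma PV_k-\beta V_k,\qquad \xi_{k+1}=\mathsf A_{\pi_{k+1}}\big[(1-\beta)\Psi_k-B_k\big].
$$

By Assumption 1, both projections fix $B_k$. Multiplying (8) by $1-\beta$ therefore gives (3). Substituting (3) into the critic step yields

$$
(1-\beta)\Psi_{k+1}=\mathsf C\big[(1-\beta)(R+\gamma PU_k)+\beta\tau_k\log\pi_{k+1}\big]=B_{k+1}+\beta\mathsf C\xi_{k+1}.\tag{9}
$$

Together with the definition of $\xi_{k+2}$, this gives (4). ∎

### A.5 Proof of Lemma 5

Work in $\mathcal U+\mathcal F$ modulo $\mathbb R^{\mathcal S}$, and write $\|\cdot\|=\|\cdot\|_\mu$ and $\kappa=\kappa(\pi)$. On this space, $\mathsf C$ and $\mathsf A_\pi$ are the orthogonal projections for $(\cdot,\cdot)_\mu$ and $(\cdot,\cdot)_\pi$.

The first step is a form of Wielandt's inequality (see Horn and Johnson, 2013). Up to a positive factor, $(h,h')_\pi=(h,(I+E)h')_\mu$ with $\|E\|\le\delta=(\kappa-1)/(\kappa+1)$. Let $w$ be $\mu$-orthogonal to $\mathcal U$, and put $z=\mathsf A_\pi w$. From $(z,w-z)_\pi=0$, we get

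$$
\|z\|^2=(z,E(w-z))_\mu\le\delta\|z\|\sqrt{\|w\|^2+\|z\|^2}.
$$

Hence $\|z\|\le\delta(1-\delta^2)^{-1/2}\|w\|=b_\kappa\|w\|$.

Now let $v=\mathsf Cu\ne0$, and let $t$ be the angle between $v$ and $\mathcal U$. Splitting $v$ into its components along and orthogonal to $\mathcal U$ gives

$$
\|\mathsf A_\pi v\|\le(\cos t+b_\kappa\sin t)\|v\|.
$$

Let $t_0$ be the angle between $u$ and $v$. Then $t\le t_0\le\theta_1$ and $t\le\theta_2$, so $t\le\theta$. Also $\|v\|=\|u\|\cos t_0\le\|u\|\cos t$, which proves the claim. ∎

### A.6 Proof of Theorem 6

Choose $K$ such that $|h(s,a)-h(s,a')|\le K\|h\|_\mu$ for all $h,s,a,a'$. Put $\bar\xi_k=\langle\pi_k,\xi_k\rangle$, so that $\|\xi_k\|_\infty\le\|\bar\xi_k\|_\infty+K\|\xi_k\|_\mu$.

Each projection preserves conditional means under its own distribution. Thus $\bar\xi_{k+1}=\beta\langle\pi_{k+1},\mathsf C\xi_k\rangle$ and $\langle\mu,\mathsf C\xi_k\rangle=\langle\mu,\xi_k\rangle$. Combining these identities with Lemma 5 and the non-expansiveness of $\mathbb L^\tau$ gives

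$$
\begin{aligned}
\|\xi_{k+1}\|_\mu&\le\beta\Lambda(\theta,\kappa(\pi_{k+1}))\|\xi_k\|_\mu,\\
\|\bar\xi_{k+1}\|_\infty&\le\beta\|\bar\xi_k\|_\infty+2K\|\xi_k\|_\mu,\\
\|V_{k+1}-V^*\|_\infty&\le\gamma\|V_k-V^*\|_\infty+\|\xi_{k+1}\|_\infty.
\end{aligned}
$$

Fix $\bar r$ and $r$ with $\beta\le\bar r$ and $\max\{\gamma,\bar r\}<r<1$. Suppose that $\beta\Lambda(\theta,\kappa(\pi_k))\le\bar r$ for $k_0<k\le n$, where $k_0\ge1$. The system above is triangular, with diagonal entries at most $\max\{\gamma,\bar r\}$. Hence $e_k=\|\xi_k\|_\infty+\|V_k-V^*\|_\infty$ satisfies

$$
e_k\le K_1r^{k-k_0}e_{k_0}\qquad(k_0\le k\le n),\tag{10}
$$

where $K_1$ does not depend on $n$ or on the run. By (3) and (9),

$$
\begin{aligned}
\tau\log(\pi_{k+1}/\pi^*)&=\xi_{k+1}+\gamma P(V_k-V^*)-(V_{k+1}-V^*),\\
(1-\beta)(\Psi_k-\Psi^*)&=\beta\mathsf C\xi_k+\gamma P(V_k-V^*)-\beta(V_k-V^*)\qquad(k\ge1).
\end{aligned}\tag{11}
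$$

Since $\Lambda\ge1$, we have $r_0\ge\beta$. Taking $\bar r\in(r_0,r)$ and $k_0$ large proves (a).

For (b), take $\bar r\in(\beta\Lambda(\theta,\kappa(\pi^*)),1)$. Comparing the actor's losses at $\pi_{k+1}$ and $\pi^*$ gives

$$
\alpha\,\mathbb E_\nu\mathrm{KL}(\pi_{k+1}\|\pi^*)\le2\|\Psi_k-\Psi^*\|_\infty.
$$

By continuity, there is $\delta>0$ such that $\|\Psi_k-\Psi^*\|_\infty\le\delta$ implies both $\beta\Lambda(\theta,\kappa(\pi_{k+1}))\le\bar r$ and a uniform bound on the operator $\mathsf A_{\pi_{k+1}}$.

Choose $V_0=V^*$. Then $\xi_1=(1-\beta)\mathsf A_{\pi_1}(\Psi_0-\Psi^*)$ and $e_1\le2\|\xi_1\|_\infty$. If $\Psi_0,\dots,\Psi_{n-1}$ lie within $\delta$ of $\Psi^*$, then (10) and (11) give

$$
\|\Psi_n-\Psi^*\|_\infty\le K_2\|\Psi_0-\Psi^*\|_\infty,
$$

with $K_2\ge1$ independent of $n$. By induction, a run started within $\delta/K_2$ of $\Psi^*$ stays within $\delta$ of it. ∎

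### A.7 Proof of Theorem 7

The hypothesis forces $\kappa>1$. Let $t$ attain the maximum in $\Lambda(\theta,\kappa)$, so that $0<t<45^\circ$.

The actions are pairs $(i,j)\in\{1,2\}\times\{-1,1\}$, and $\mu$ is uniform. Set $R(i,j)=\tau\log\kappa\cdot\mathbf 1\{i=1\}$. Then $\pi^*(1,j)/\pi^*(2,j')=\kappa$. For $v\in\mathbb R^2$, write $h_v(i,j)=jv_i$, and put

$$
p=\frac{(1,\sqrt\kappa)}{\sqrt{1+\kappa}},\qquad p^\perp=\frac{(\sqrt\kappa,-1)}{\sqrt{1+\kappa}},\qquad q=p\cos t+p^\perp\sin t.
$$

Both $p$ and $q$ have positive entries. Take

$$
\mathcal U=\operatorname{span}\{1,R,h_p\},\qquad\mathcal F=\operatorname{span}\{1,R,h_q\}.
$$

Assumption 1 holds, the angle between the classes is $t$, and $\mathsf Ch_p=h_q\cos t$. The density-ratio bound gives $\kappa(\pi^*)\le\kappa$, and the functions $h_{(1,0)}$ and $h_{(0,1)}$ show equality.

The span of $1$ and $R$ consists of all functions of $i$. Modulo these functions,

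$$
\mathsf A_\pi h_q=\ell(\pi)h_p,\qquad \ell(\pi)=\frac{\sum_iw_ip_iq_i}{\sum_iw_ip_i^2}>0,\qquad w_i=\pi(i)\operatorname{Var}_\pi(j\mid i).
$$

At $\pi^*$, the weights are proportional to $(\kappa,1)$, which gives $\ell(\pi^*)=\cos t+b_\kappa\sin t$.

Let $y_k$ be the coefficient of $h_q$ in $\Psi_k$. By (8), the coefficient of $h_p$ in $\alpha\log\pi_{k+1}$ is $\ell(\pi_{k+1})y_k$. Therefore

$$
y_{k+1}=\beta\,\ell(\pi_{k+1})\,y_k\cos t.\tag{12}
$$

If $y_0\ne0$, then $y_k\ne0$ for all $k$. Suppose that $\pi_k\to\pi^*$. The multiplier in (12) then tends to $\beta\Lambda(\theta,\kappa)>1$, so $|y_k|\to\infty$. But $\log\pi^*$ has no $h_p$ component, so $\ell(\pi_{k+1})y_k\to0$. This is a contradiction. ∎

### A.8 Proof of Theorem 8

**Stability.** Let $\tilde\psi$ and $\tilde\omega$ be the deviations from the equilibrium. Put $v=\tilde\psi^\top\varphi$ and $u=\alpha\tilde\omega^\top\chi$. For $\zeta>0$, define

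$$
\mathcal L=\tfrac12\tilde\psi^\top M_1^{-1}\tilde\psi+\tfrac{\zeta\alpha}2\tilde\omega^\top M_2^{-1}\tilde\omega.
$$

Along (5),

$$
-\dot{\mathcal L}=(v,v-\beta u)_\mu+\zeta(u,u-v)_\pi.
$$

Choose a $\mu$-orthonormal basis of $\mathcal U+\mathcal F$ modulo $\mathbb R^{\mathcal S}$ in which $(\cdot,\cdot)_{\pi^*}$ is diagonal, with entries $w_i$. With $\pi^*$ in place of $\pi$, the right-hand side equals

$$
\sum_i\big[v_i^2-(\beta+\zeta w_i)u_iv_i+\zeta w_iu_i^2\big].
$$

The $i$-th form is positive definite exactly when $(\beta+\zeta w_i)^2<4\zeta w_i$, that is, when

$$
\big|\sqrt{\zeta w_i}-1\big|<\sqrt{1-\beta}.
$$

Since $\max_iw_i/\min_iw_i<\kappa_\beta$, a single $\zeta$ satisfies this for all $i$. Positive definiteness persists for $\pi$ near $\pi^*$. Hence $\dot{\mathcal L}\le-\epsilon\mathcal L$ near the equilibrium, for some $\epsilon>0$.

**Instability.** Take the problem of Appendix A.7 with $\theta=90^\circ$, so that $\beta\Lambda>1$. Let $G_1$ and $G_2$ be the Gram matrices of $\varphi$ under $(\cdot,\cdot)_\mu$ and of $\chi$ under $(\cdot,\cdot)_{\pi^*}$. Writing the projections in these bases, the Jacobian of (5) at the equilibrium is

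$$
J=-\begin{pmatrix}M_1G_1&0\\0&M_2G_2\end{pmatrix}\begin{pmatrix}I&-\beta\alpha\mathsf C\\-\mathsf A_{\pi^*}&\alpha I\end{pmatrix}.
$$

On $\mathcal U$ modulo constants, $\mathsf A_{\pi^*}\mathsf C$ has eigenvalues $1$ and $\Lambda$. Thus $\det(-J)$ has the sign of $(1-\beta)(1-\beta\Lambda)$, which is negative. The monic polynomial $\det(zI-J)$ therefore has a positive root. ∎

### A.9 Proof of Corollary 9

(a) By Assumption 1, $\mathsf C$ changes only the term containing $f$ in (2). Hence

$$
\|\Psi_{k+1}\|_\infty\le\|R\|_\infty+\beta\|\mathsf C\|_{\infty\to\infty}\sup|f|+\gamma\sup|g|+\gamma\|\Psi_k\|_\infty,
$$

and $\Psi_k$ is bounded. Comparing $\pi_{k+1}$ with the uniform policy gives

$$
\alpha_k\big(\log|\mathcal A|-\mathbb E_\nu\mathcal H(\pi_{k+1})\big)\le2\|\Psi_k\|_\infty.
$$

This bounds $\alpha_k$ whenever the entropy is at most its target, which settles exact tuning. Gradient tuning raises $\alpha_k$ only at such steps, and by at most $\rho\log|\mathcal A|$.

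(b) The clip is inactive for policies near $\pi^*$, where (2) coincides with the unbounded scheme with weight $\beta L$. The proof of Theorem 6(b) applies after decreasing $\delta$.

In the problem of Appendix A.7, the same observation shows that (12) eventually holds with $\beta L$ if $\pi_k\to\pi^*$. It remains to check that $y_k$ never vanishes. We have

$$
y_{k+1}=\frac\beta2\sum_iq_i\big[f(\alpha\log\pi_{k+1}(i,1))-f(\alpha\log\pi_{k+1}(i,-1))\big].
$$

If $y_k\ne0$, the two arguments in each bracket differ, and the bracket is zero or has the sign of $y_k$. The most likely action is strictly inside the unclipped region, because $c>L\alpha\|\log\pi^*\|_\infty\ge L\alpha\log4$. Its bracket is therefore nonzero, and $y_{k+1}\ne0$. ∎
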